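\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{F}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}

\title{Circuit imbalances and monotone paths in linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

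\begin{abstract}
Ekbatani, Natura, and V\'egh bounded the diameter of $\{x\in\R^n:\,Ax=b,\ x\ge0\}$, $A\in\R^{m\times n}$, by $O((n-m)^3m\kappa\log(\kappa+n))$, where $\kappa$ is the fractional circuit imbalance measure of $A$. We prove a smaller bound for the more demanding monotone diameter. For every linear objective that is bounded below, every vertex is joined to an optimal one by a strictly improving path of $\tilde O(\kappa r^3)$ edges, where $r=\min\{m,n-m\}$. For objectives with few scales the bound is $\tilde O(\kappa r^2)$, which is tight for totally unimodular matrices up to logarithmic factors.

We also give an explicit randomized pivot rule for the primal simplex method, based on accumulated reduced costs. It makes $\tilde O(\kappa m(n-m)r)$ pivots in expectation, degenerate pivots included. On uncapacitated networks it makes $\tilde O(|V|^2\min\{\log C,|E|\})$ pivots.
\end{abstract}

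\tableofcontents

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have rank $m$, with $1\le m<n$, and let $W=\ker(A)$. The \emph{elementary vectors} of $W$ are its nonzero vectors of inclusionwise minimal support; they form the set $\EE(A)$. The \emph{fractional circuit imbalance measure} is
\[
\kappa=\kappa_A:=\max\bigl\{|g_j/g_i|:\ g\in\EE(A),\ g_i\neq0\bigr\}\,.
\]
For rational $W$, we write $\bar\kappa$ for the largest $\ell_\infty$-norm of an elementary vector with coprime integer entries. Totally unimodular (TU) matrices have $\kappa=\bar\kappa=1$. We study the linear program
\begin{equation}\label{LP}\tag{LP}
\min\ \pr{c}{x}\quad\text{s.t.}\quad x\in P\,,\qquad P=\{x\in\R^n:\ Ax=b,\ x\ge0\}\,,
\end{equation}
which is always assumed to have a finite optimum. Throughout, $d:=n-m$ and $r:=\min\{m,d\}$, and $\tilde O(\cdot)$ hides powers of $\log(\kappa+n)$.

\paragraph{Monotone paths}
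Ekbatani, Natura, and V\'egh \cite[Theorem 4.8]{ENV} showed that the vertex-edge graph of $P$ has diameter
\begin{equation}\label{eq:ENV}
O\bigl(d^3m\,\kappa\log(\kappa+n)\bigr)\,.
\end{equation}
The simplex method can only follow \emph{monotone} paths, those on which every edge strictly decreases $\pr{c}{x}$. The \emph{monotone diameter} of $P$ is the largest number of edges that such a path needs to reach an optimal vertex, over all objectives and starting vertices. It is at least the diameter, and it can be far larger. Black \cite{Black} recently found lattice polytopes with linear diameter and exponential monotone diameter. Our main result shows that a bound smaller than \eqref{eq:ENV} holds even for monotone paths.

\begin{theorem}\label{thm:main}
From every vertex of $P$ there is a monotone path to an optimal vertex of \eqref{LP} whose number of edges is
\begin{enumerate}[(i)]
\item\label{main:i} $O\bigl(\kappa\,r^3\log(2\kappa)\log(\kappa+m)\bigr)$, for arbitrary $b$ and $c$;
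\item\label{main:ii} $O\bigl(\kappa\,r^2\log(2\bar\kappa\|c\|_1)\log(\kappa+m)\bigr)$, if $W$ is rational and $c\in\Z^n\setminus\{0\}$.
\end{enumerate}
\end{theorem}

Part~\ref{main:i} is smaller than \eqref{eq:ENV} by a factor of at least $m/\log(2\kappa)$. For TU matrices, it bounds the monotone diameter by $O(r^3\log(2m))$, and the exponent $2$ in part~\ref{main:ii} cannot be lowered.

\paragraph{A pivot rule}
The proof of Theorem~\ref{thm:main} uses a random walk whose transition rates are ratios of integrals. Our second result replaces them by closed formulas. The rule stores one number per variable, its accumulated reduced cost. It needs no knowledge of $\kappa$, never restarts, and never changes the objective.

\begin{theorem}\label{thm:rule}
Started from any feasible basis, Algorithm~\ref{alg} only brings variables of negative reduced cost into the basis, and it ends at an optimal basis. With $\lambda=\log(\kappa+n)$, the expected number of pivots, degenerate ones included, is
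\[
O\bigl(\kappa\,\Lambda\,m\lambda\,\min\{d,m\lambda\}\bigr)\,.
\]
Here $\Lambda=O(d\log(2\kappa))$ for arbitrary $c$, and $\Lambda=O(\log(2\bar\kappa\|c\|_1))$ if $W$ is rational and $c\in\Z^n\setminus\{0\}$.
\end{theorem}

\paragraph{Overview and contributions}
Section~\ref{sec:prelim} fixes notation and disposes of degeneracy. Section~\ref{sec:scales} assigns a descent rate to each basis and bounds the number $\Lambda$ of scales at which these rates occur. Section~\ref{sec:monotone} reviews the known diameter bounds and proves Theorem~\ref{thm:main}. Section~\ref{sec:rule} presents the pivot rule and proves Theorem~\ref{thm:rule}. Both proofs compare the law of a monotone random walk with an explicit measure that decays exponentially on bases of large descent rate. In both, the linear factor $\kappa$ can be replaced by the largest entry of a pivot column that is actually used.

We do not remove the linear dependence on $\kappa$. For general objectives, a factor $r$ also remains between our bound and the lower bound. Section~\ref{sec:conj} states this gap as a conjecture.

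\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\1$ for the all-ones vector, $e_j$ for the $j$-th unit vector, and $z^\pm=\max\{\pm z,0\}$. A vector in $\R^N$, $N\subseteq[n]$, is identified with its extension by zeros to $\R^n$. Note that $W^\perp=\{A^\top\pi:\,\pi\in\R^m\}$, and that an elementary vector has at most $m+1$ nonzero entries. We use the following classical fact.

\begin{lemma}[{see \cite[Lemma 2.1]{ENV}}]\label{lem:conformal}
Every $z\in W$ is a sum of elementary vectors $g$, each satisfying $g_iz_i>0$ whenever $g_i\ne0$.
\end{lemma}

\paragraph{Bases and reduced costs}
A \emph{basis} is a set $B\subseteq[n]$ of size $m$ for which $A_B$ is nonsingular. For $j\notin B$, let $g^{B,j}$ be the elementary vector supported in $B\cup\{j\}$ whose $j$-th entry is $1$. Its entries on $B$ are $-A_B^{-1}A_j$, and $\|g^{B,j}\|_\infty\le\kappa$. The \emph{reduced cost vector} $\bar c^B$ is the unique vector in $c+W^\perp$ that vanishes on $B$. Thus $\bar c^B_j=\pr{c}{g^{B,j}}$ for $j\notin B$.

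Exchanging $i\in B$ for $j$ multiplies $|\det A_B|$ by $|g^{B,j}_i|\le\kappa$. Any two bases are connected by at most $d$ such exchanges, so
\begin{equation}\label{eq:det}
|\det A_B|\le\kappa^d\,|\det A_{B'}|\qquad\text{for all bases }B,B'.
\end{equation}

\paragraph{Degeneracy}
Fix a feasible starting basis $B_0$. We use the lexicographic ratio test \cite{DOW}, which amounts to replacing $b$ by $b+A_{B_0}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^\top$ for a sufficiently small $\varepsilon>0$. Let $\BB$ be the set of feasible bases of the perturbed system, and let $x^B$ be the perturbed basic solution of $B\in\BB$. Then $B_0\in\BB$, and every $B\in\BB$ is feasible for $b$ and has $x^B_i>0$ for all $i\in B$. We call $B\in\BB$ \emph{optimal} if $\bar c^B\ge0$.

If $B\in\BB$ and $\bar c^B_j<0$, then $g^{B,j}$ has a negative entry, because \eqref{LP} is bounded. The ratio test gives a unique leaving variable $i$ with $g^{B,j}_i<0$ and $B'=(B\cup\{j\})\setminus\{i\}\in\BB$. We call this an \emph{improving pivot} and write $B\xrightarrow{j}B'$.

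Improving pivots strictly decrease the perturbed objective. They therefore form an acyclic digraph on $\BB$, whose sinks are the optimal bases. In $P$, such a pivot either stays at its vertex or follows a strictly improving edge. Hence $k$ improving pivots give a monotone path with at most $k$ edges.

\begin{lemma}\label{lem:pivot}
Let $B'\xrightarrow{j}B$ be an improving pivot with leaving variable $i$. Then $\bar c^B_i>0$ and
\[
|\det A_{B'}|\cdot|\bar c^{B'}_j|=|\det A_B|\cdot\bar c^B_i\,.
\]
Distinct improving pivots into $B$ have distinct leaving variables.
\end{lemma}
\begin{proof}
Let $g=g^{B',j}$, so that $g_i<0$ and $g^{B,i}=g/g_i$. Then $\bar c^B_i=|\bar c^{B'}_j|/|g_i|$ and $|\det A_B|=|g_i|\cdot|\det A_{B'}|$, which gives the identity. The point $x^{B'}$ is the other end of the edge that leaves $x^B$ in direction $g^{B,i}$. By nondegeneracy, $B$ and $i$ thus determine $B'$.
\end{proof}

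\paragraph{Weighted length}
We give the pivot $B\xrightarrow{j}B'$ the weight $1/\|g^{B,j}\|_\infty$. The \emph{weighted length} of a sequence of pivots is the sum of their weights. A sequence of weighted length $\ell$ has at most $\kappa\ell$ pivots.

\section{Descent rates and their scales}\label{sec:scales}

\begin{Def}\label{def:rho}
The \emph{descent rate} of $B\in\BB$ is
\[
\rho(B):=\max\left\{\frac{-\pr{c}{g}}{\|g\|_\infty}:\ g\in\EE(A),\ g_j\ge0\ \ \forall j\notin B\right\}\,.
\]
A \emph{scale} is a number $\theta=2^k$, $k\in\Z$, such that $\theta<\rho(B)\le2\theta$ for some $B\in\BB$. We let $\Lambda$ denote the number of scales.
\end{Def}

Testing with $g=g^{B,j}$ gives
\begin{equation}\label{eq:rate}
-\bar c^B_j\le\rho(B)\,\|g^{B,j}\|_\infty\qquad\forall j\notin B\,.
\end{equation}
If $\bar c^B\ge0$, then every $g$ in the definition has $\pr{c}{g}=\pr{\bar c^B}{g}\ge0$. Hence $\rho(B)>0$ if and only if $B$ is not optimal.

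The next lemma is a static form of the variable fixing arguments of Tardos \cite{Tardos} and of Goldberg and Tarjan \cite{GT}; see also \cite[Section 8.4]{ENV}.

\begin{lemma}\label{lem:scales}
The following bounds hold.
\begin{enumerate}[(i)]
\item\label{sc:i} $\Lambda\le d(\log_2\kappa+4)$.
\item\label{sc:ii} If $W$ is rational and $c\in\Z^n\setminus\{0\}$, then $\Lambda\le\log_2(\bar\kappa\|c\|_1)+2$.
\item\label{sc:iii} If the positive reduced costs of some optimal $B^*\in\BB$ lie in $[\alpha,\beta]$, with $0<\alpha\le\beta$, then $\Lambda\le\log_2(m\kappa\beta/\alpha)+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B^*\in\BB$ be optimal and let $c^*=\bar c^{B^*}\ge0$. We first show that every non-optimal $B\in\BB$ satisfies
\begin{equation}\label{eq:sandwich}
\frac1\kappa\max_{k\in B}c^*_k\ \le\ \rho(B)\ \le\ \sum_{k\in B}c^*_k\,.
\end{equation}
For the upper bound, let $g$ attain $\rho(B)$, with $\|g\|_\infty=1$. Then $\rho(B)=-\pr{c^*}{g}$, and $c^*_jg_j\ge0$ for all $j\notin B$.

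For the lower bound, take $k\in B$ with $c^*_k>0$. Then $x^B_k>0=x^{B^*}_k$. Applying Lemma~\ref{lem:conformal} to $x^{B^*}-x^B$ yields an elementary vector $g$ with $g_k<0$. It has $g_j\ge0$ for $j\notin B$, and $g_l\le0$ whenever $c^*_l>0$. Therefore
\[
-\pr{c}{g}=-\pr{c^*}{g}\ge c^*_k|g_k|\ge c^*_k\|g\|_\infty/\kappa\,.
\]

{\bf Part \ref{sc:i}:} Let $\theta$ be a scale, witnessed by $B$. By \eqref{eq:sandwich}, $c^*_k\le2\kappa\theta$ for all $k\in B$, and $\sum_{k\in B}c^*_k>\theta$. Consequently,
\[
1\le\sum_{k:\ 0<c^*_k\le2\kappa\theta}\min\{1,c^*_k/\theta\}\,.
\]
Sum this over all scales and consider a fixed $k$. At most $\log_2\kappa+2$ powers of two lie in $[c^*_k/(2\kappa),c^*_k]$, and each contributes $1$. The powers of two above $c^*_k$ contribute less than $2$ in total. The claim follows since $c^*$ has at most $d$ positive entries.

{\bf Parts \ref{sc:ii} and \ref{sc:iii}:} A set contained in an interval $[a,a']$, $a>0$, meets at most $\log_2(a'/a)+2$ of the intervals $(2^k,2^{k+1}]$. In part~\ref{sc:ii}, scaling $g$ to have coprime integer entries shows that the positive descent rates lie in $[1/\bar\kappa,\|c\|_1]$. In part~\ref{sc:iii}, they lie in $[\alpha/\kappa,m\beta]$ by \eqref{eq:sandwich}.
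\end{proof}

\section{An improved bound for monotone paths}\label{sec:monotone}

Dyer and Frieze \cite{DF} gave the first polynomial diameter bound for TU matrices, and Bonifas et al.~\cite{BDEHN} extended it to bounded subdeterminants. Later work uses the condition number $\delta$ of the inequality description of $P$. In suitable coordinates $1/\delta\le d\kappa$, by \cite[Lemma 4.7]{ENV} and the self-duality of $\kappa$.

The strongest of these results are due to Dadush and H\"ahnle \cite{DH}, and \eqref{eq:ENV} is derived from their work. Translated to $\kappa$, they give diameter $O(\kappa d^3\log(\kappa+d))$, and optimization in $O(\kappa d^4\log(\kappa+d))$ expected pivots. Their paths pass through the optimum of a random objective and need not be monotone. The random walk of Eisenbrand and Vempala \cite{EV} is not monotone either. Brunsch, Gro{\ss}wendt, and R\"oglin \cite{BGR} use $O(nd^3\delta^{-2}\log(1/\delta))$ expected pivots, along paths that are monotone for randomly perturbed objectives.

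For monotone edge paths in general polyhedra there is Kalai's quasi-polynomial bound \cite{Kalai}, and there is the bound of Kitahara and Mizuno \cite{KM}, which depends on $b$. Natura \cite{Natura} bounds monotone \emph{circuit} walks by $O(m^2\log m)$, but such walks may cross the interior of $P$.

We derive Theorem~\ref{thm:main} from the following statement, in which $\kappa$ only occurs under logarithms.

\begin{theorem}\label{thm:weighted}
Let $H=d\ln(4e\kappa^2n)$. There is a sequence of improving pivots from $B_0$ to an optimal basis with weighted length at most $4d(H+1)\Lambda$.
\end{theorem}

Weighting vertices by the measure of their normal cones goes back to \cite{DF,BDEHN,EV}. The shifted exponential density, and the comparison of a facet of a cone with the whole cone, are ideas of \cite{DH}. We use them differently. Instead of following a random line through the normal fan, we turn the flow of measure between cones into a Markov chain. This chain only takes improving pivots, and its rates stay bounded even when it starts in a cone of tiny measure. We also measure distances in a norm adapted to $W$.

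\subsection{A moving measure on the bases}

For $y\in\R^n$, define the seminorm
\[
\|y\|_W:=\max\{\pr{y}{h}:\ h\in W,\ \|h\|_\infty\le1\}\,.
\]
It is invariant under adding vectors of $W^\perp$, and $\|y\|_W\le\|y\|_1$. Let $B\in\BB$, $N=[n]\setminus B$, and $t\ge0$. Testing with $h=\pm g^{B,j}/\kappa$, and with the vector that attains $\rho(B)$, gives
\begin{equation}\label{eq:norm}
\|z\|_W\ge\|z\|_\infty/\kappa\quad\forall z\in\R^N\,,\qquad\qquad\|z-tc\|_W\ge t\rho(B)\quad\forall z\in\R^N_+\,.
\end{equation}
For $j\in N$, we set
\[
\mu_t(B):=|\det A_B|\int_{\R^N_+}e^{-\|z-tc\|_W}\,dz\,,\qquad
\sigma_t(B,j):=|\det A_B|\int_{\R^{N\setminus\{j\}}_+}e^{-\|z-tc\|_W}\,dz\,.
\]
For $d=1$, the second integral means evaluation at $z=0$. Since $c-\bar c^B\in W^\perp$, we may replace $c$ by $\bar c^B\in\R^N$ in both integrands. By \eqref{eq:norm}, both quantities are then seen to be finite, positive, and continuous in $t$.

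\begin{lemma}\label{lem:flux}
For all $B\in\BB$ and $t\ge0$, the following hold.
\begin{enumerate}[(i)]
\item\label{fl:i} $\sigma_t(B,j)\le\mu_t(B)$ for every $j\notin B$.
\item\label{fl:ii} $\frac{d}{dt}\mu_t(B)=\sum_{j\notin B}\bar c^B_j\,\sigma_t(B,j)$.
\item\label{fl:iii} If $B'\xrightarrow{j}B$ has leaving variable $i$, then $|\bar c^{B'}_j|\,\sigma_t(B',j)=\bar c^B_i\,\sigma_t(B,i)$.
\item\label{fl:iv} $\mu_t(B)\le(4\kappa^2d)^d\,e^{-t\rho(B)/2}\,\mu_0(B_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Part \ref{fl:i}:} For $u\ge0$ we have $\|z+ue_j-tc\|_W\le\|z-tc\|_W+u$. Integrate over $z\in\R_+^{N\setminus\{j\}}$ and $u\ge0$, and use $\int_0^\infty e^{-u}\,du=1$.

{\bf Part \ref{fl:ii}:} After a translation, $\mu_t(B)=|\det A_B|\cdot I(-t\bar c^B)$, where $I(y)=\int_{z\ge y}e^{-\|z\|_W}\,dz$ for $y\in\R^N$. The function $I$ is continuously differentiable. Its $j$-th partial derivative is minus the integral of $e^{-\|z\|_W}$ over $\{z\ge y:\,z_j=y_j\}$. The chain rule gives the claim.

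{\bf Part \ref{fl:iii}:} As $B'\cup\{j\}=B\cup\{i\}$, the integrals in $\sigma_t(B',j)$ and $\sigma_t(B,i)$ coincide. The factors in front of them agree by Lemma~\ref{lem:pivot}.

{\bf Part \ref{fl:iv}:} Averaging the two inequalities in \eqref{eq:norm}, we get for $z\in\R^N_+$ that
\[
\|z-tc\|_W\ge\frac{t\rho(B)}{2}+\frac{\|z-t\bar c^B\|_\infty}{2\kappa}\,.
\]
Since $\int_{\R^d}e^{-\|z\|_\infty/(2\kappa)}\,dz=(4\kappa)^d\,d!$, this yields $\mu_t(B)\le|\det A_B|\,(4\kappa d)^d\,e^{-t\rho(B)/2}$. On the other hand, $\|z\|_W\le\|z\|_1$ gives $\mu_0(B_0)\ge|\det A_{B_0}|$. Now apply \eqref{eq:det}.
\end{proof}

\subsection{The monotone random walk}

Consider the continuous-time Markov chain $(B_t)_{t\ge0}$ on $\BB$ that starts at $B_0$ and, at time $t$, takes each improving pivot $B\xrightarrow{j}B'$ with rate
\[
q_t(B,j):=|\bar c^B_j|\,\frac{\sigma_t(B,j)}{\mu_t(B)}\ \le\ |\bar c^B_j|\,.
\]
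The inequality is Lemma~\ref{lem:flux}\ref{fl:i}. Let $q_t(B)$ be the total rate of leaving $B$, and let $p_t(B)=\Pr[B_t=B]$.

\begin{lemma}\label{lem:dominate}
We have $p_t(B)\le\mu_t(B)/\mu_0(B_0)$ for all $B\in\BB$ and $t\ge0$.
\end{lemma}
\begin{proof}
The forward equation of the chain is
\[
\frac{d}{dt}p_t(B)=\sum_{B'\xrightarrow{j}B}p_t(B')\,q_t(B',j)-q_t(B)\,p_t(B)\,.
\]
In Lemma~\ref{lem:flux}\ref{fl:ii}, the negative terms add up to $-q_t(B)\mu_t(B)$. By Lemma~\ref{lem:flux}\ref{fl:iii} and Lemma~\ref{lem:pivot}, the numbers $\mu_t(B')q_t(B',j)$ for the pivots $B'\xrightarrow{j}B$ are distinct positive terms of that sum. Hence $\Delta_t:=\mu_t/\mu_0(B_0)-p_t$ satisfies
\[
\frac{d}{dt}\Delta_t(B)+q_t(B)\,\Delta_t(B)\ \ge\sum_{B'\xrightarrow{j}B}\Delta_t(B')\,q_t(B',j)\,,\qquad\Delta_0(B)\ge0\,.
\]
We use induction along a topological order of the digraph of improving pivots. If $\Delta_t(B')\ge0$ for all predecessors $B'$ of $B$ and all $t$, then $\Delta_t(B)\exp\bigl(\int_0^tq_u(B)\,du\bigr)$ is nondecreasing. Thus $\Delta_t(B)\ge0$.
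\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
There are at most $\binom nd\le(en/d)^d$ bases. Lemma~\ref{lem:dominate} and Lemma~\ref{lem:flux}\ref{fl:iv} therefore give
\[
\Pr[\rho(B_t)>\theta]\le\min\{1,e^{H-t\theta/2}\}\qquad\forall\theta>0\,.
\]
In particular, the chain reaches an optimal basis almost surely.

At a non-optimal basis $B$, weighted length accumulates at the rate $\sum_jq_t(B,j)/\|g^{B,j}\|_\infty$, where the sum is over the improving pivots. By \eqref{eq:rate}, this is at most $d\rho(B)$. So the pivots taken from bases with $\theta<\rho(B)\le2\theta$ have expected total weight at most
\[
2\theta d\int_0^\infty\min\{1,e^{H-t\theta/2}\}\,dt=4d(H+1)\,.
\]
Summing over the $\Lambda$ scales bounds the expected weighted length. Some realization of the chain is no longer than this expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B_0$ be a basis of the starting vertex and $B_1$ a basis of an optimal vertex; we may assume $B_0\ne B_1$. Delete all columns outside $B_0\cup B_1$. The new polyhedron is a face of $P$ that contains both vertices. It has at most $2m$ variables, and its kernel has dimension $|B_1\setminus B_0|\le r$. Its elementary vectors are elementary vectors of $A$, so $\kappa$ and $\bar\kappa$ do not increase.

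By Theorem~\ref{thm:weighted}, this face contains a monotone path to an optimal vertex with $O(\kappa r^2\Lambda\log(\kappa+m))$ edges, where $\Lambda$ refers to the reduced system. Parts~\ref{sc:i} and~\ref{sc:ii} of Lemma~\ref{lem:scales} give the two claims.
\end{proof}

The face in this proof has fewer than $4^m$ vertices, which is less than $\kappa$ once $\log_4\kappa\ge m$. So the factor $\log(2\kappa)$ in Theorem~\ref{thm:main}\ref{main:i} can be replaced by $\min\{m,\log(2\kappa)\}$, and the bound never exceeds \eqref{eq:ENV} in order. Rescaling the variables does not affect monotone paths. Hence part~\ref{main:i} also holds with $\kappa$ replaced by the infimum $\kappa^*_A$ of $\kappa_{AD}$ over positive diagonal matrices $D$.

\paragraph{Tightness of the cost per scale}
Let $u$ and $v$ be vertices, and pass to a face containing both as above. Optimizing an objective whose unique minimizer is $v$ gives a basis $B^*\in\BB$ of $v$. Let $c$ be the indicator vector of the complement of $B^*$. Then $v$ is the unique minimizer of $c$, and Lemma~\ref{lem:scales}\ref{sc:iii} gives $\Lambda=O(\log(\kappa+m))$. Thus $u$ and $v$ are at distance $O(\kappa r^2\log^2(\kappa+m))$.

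Balinski \cite{Balinski} showed that dual transportation polyhedra on $K_{p,p}$ can have diameter $(p-1)^2$. These have $\kappa=1$ and $d=2p-1$. So the exponent $2$ is optimal, both in Theorem~\ref{thm:weighted} and in Theorem~\ref{thm:main}\ref{main:ii}.

\section{A pivot rule with dependence on the constraint matrix only}\label{sec:rule}

Let
\[
w(z):=\frac{1}{1+e^{z}}\,,\qquad\phi(z):=\ln(1+e^{-z})\,.
\]
We will use the elementary facts
\begin{equation}\label{eq:phi}
\phi'=-w\,,\qquad w(z)=e^{-\phi(-z)}\,,\qquad w(z)\le\min\{1,\phi(z)\}\,,\qquad z^-\le\phi(z)\le e^{-z}\,.
\end{equation}
The rule is most easily described in continuous time. It maintains a vector $s\in\R^n$, which moves with velocity $\bar c^B$ while the current basis is $B$. A variable $j$ with $\bar c^B_j<0$ enters the basis at rate $w(s_j)|\bar c^B_j|$. This is a randomized version of Dantzig's rule, which favors the variables whose reduced costs were negative in the past.

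Over a time $\tau$ without pivots, the rate of $j$ integrates to $\phi(s_j+\tau\bar c^B_j)-\phi(s_j)$. This increases from $0$ to $\infty$, so Algorithm~\ref{alg} simulates the process exactly. On top of an ordinary simplex iteration, it needs $O(n)$ random numbers, arithmetic operations, exponentials, and logarithms per pivot. We assume that these are exact, and we only count pivots.

\begin{algorithm}[htb]
\caption{\texttt{Accumulated-Dantzig}}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{An instance of \eqref{LP} and a feasible basis $B_0$.}
\Output{An optimal basis.}
$B\gets B_0$, \ $M\gets A_{B_0}^{-1}A$, \ $\eta\gets\max_{i,j}|M_{ij}|$\;
draw $\xi$ uniformly from $[0,1/(m\eta)]^m$, and set $s\gets(\ln n)\1+M^\top\xi$\;
\While{$\bar c^B\not\ge0$}{
\For{each $j$ with $\bar c^B_j<0$}{
draw an independent exponential random variable $Z_j$ of mean $1$\;
let $\tau_j$ solve $\phi(s_j+\tau_j\bar c^B_j)=\phi(s_j)+Z_j$\;
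}
choose $j$ with the smallest $\tau_j$, and set $s\gets s+\tau_j\bar c^B$\;
let $j$ enter $B$, using the lexicographic ratio test\;
}
\Return{$B$}
\end{algorithm}

The process is a piecewise deterministic Markov process in the sense of Davis \cite{Davis}. Matching jump rates to the derivative of a potential is the principle behind samplers such as the zig-zag process \cite{BFR}. Keeping the total weight of the variables near $m$ is reminiscent of Clarkson's reweighting \cite{Clarkson}. Theorem~\ref{thm:rule} follows from Lemma~\ref{lem:scales} and the next statement.

\begin{theorem}\label{thm:rule-weighted}
Let $R=2m\ln(16\kappa n^4)+6$. The pivots of Algorithm~\ref{alg} have expected weighted length at most $4\Lambda R\min\{d,R\}$.
\end{theorem}

\subsection{A dominating density}

Let $(B_t,s^{(t)})$ be the state at time $t$. Once an optimal basis is reached, we let $s$ keep moving without further pivots. Since $\bar c^B\in c+W^\perp$ for every $B$, the vector $s^{(t)}$ lies in the affine space
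\[
S_t:=\{(\ln n)\1+tc+A^\top\pi:\ \pi\in\R^m\}\,.
\]
We equip $S_t$ with the Lebesgue measure in $\pi$. Translation by $u\bar c^B$ is then a measure preserving map from $S_t$ to $S_{t+u}$. For each basis $B$, the map $\pi\mapsto s_B$ is an affine bijection with Jacobian $|\det A_B|$.

Define the \emph{energy} of a state, and a corresponding density, by
\[
\Phi(B,s):=\sum_{j\in[n]}\phi(s_j)+\sum_{i\in B}\phi(-s_i)\,,\qquad f(B,s):=|\det A_B|\,e^{-\Phi(B,s)}\,.
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:energy}
\Phi(B,s)\ge\sum_{i\in B}|s_i|+\sum_{j\notin B}s_j^-\qquad\text{and}\qquad\Phi(B,s)\ge\sum_{j\in[n]}w(s_j)\,.
\end{equation}

\begin{lemma}\label{lem:density}
Let $K=e^e(4mn\kappa)^m$. For every $t\ge0$, the state at time $t$ has a density on $\BB\times S_t$ that is at most $Kf$.
\end{lemma}
\begin{proof}
At time $0$ we have $\xi=A_{B_0}^\top\pi$ and $1\le\eta\le\kappa$. So the initial density $p_0$ is at most $|\det A_{B_0}|(m\kappa)^m$. On its support, $|s_j-\ln n|\le1$ for all $j$. This gives $\phi(s_j)\le e/n$ and $\phi(-s_j)\le\ln(4n)$, and hence $\Phi\le e+m\ln(4n)$. Thus $p_0\le Kf$.

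Let $p^k_t$ be the density of the state at time $t$, restricted to the event that at most $k$ pivots have been made, and let $p^{-1}_t=0$. The number of pivots is less than $|\BB|$, so it suffices to show $p^k_t\le Kf$ by induction on $k$.

Fix $t$, $B\in\BB$, and $s\in S_t$. For $u\in[0,t]$, let $s(u)=s-(t-u)\bar c^B\in S_u$, and put
\[
\qout(u):=\sum_{j\notin B}w(s_j(u))\,(\bar c^B_j)^-\,,\qquad\qin(u):=\sum_{j\notin B}w(s_j(u))\,(\bar c^B_j)^+\,,
\]
\[
F(u):=f(B,s(u))\,,\qquad G(u):=\exp\Bigl(-\int_u^t\qout(v)\,dv\Bigr)\,.
\]
Here $G(u)$ is the probability that the process, started from $(B,s(u))$ at time $u$, makes no pivot up to time $t$. The coordinates of $s(u)$ in $B$ are constant and $\phi'=-w$, so $F'=(\qin-\qout)F$. Together with $G'=\qout G$, we obtain
\begin{equation}\label{eq:FG}
(FG)'=\qin FG\,.
\end{equation}

Next, consider a pivot $B'\xrightarrow{j}B$ with leaving variable $i$. By \eqref{eq:phi}, for any $y\in\R^n$,
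\[
f(B',y)\,w(y_j)=|\det A_{B'}|\cdot e^{-\sum_{l\in[n]}\phi(y_l)}\prod_{l\in B'\cup\{j\}}w(y_l)\,.
\]
The analogous formula holds for $f(B,y)\,w(y_i)$, and $B'\cup\{j\}=B\cup\{i\}$. Lemma~\ref{lem:pivot} therefore gives
\[
f(B',y)\,w(y_j)\,|\bar c^{B'}_j|=f(B,y)\,w(y_i)\,\bar c^B_i\,.
\]
The leaving variables of the pivots into $B$ are distinct and have $\bar c^B_i>0$. Hence
\begin{equation}\label{eq:inflow}
\sum_{B'\xrightarrow{j}B}f(B',s(u))\,w(s_j(u))\,|\bar c^{B'}_j|\le\qin(u)F(u)\,.
\end{equation}

We now decompose according to the time $u$ of the last pivot, if there is one. Since the translations preserve measure,
\[
p^k_t(B,s)=p_0(B,s(0))\,G(0)+\int_0^tG(u)\sum_{B'\xrightarrow{j}B}p^{k-1}_u(B',s(u))\,w(s_j(u))\,|\bar c^{B'}_j|\,du\,.
\]
By the induction hypothesis, \eqref{eq:inflow}, and \eqref{eq:FG}, this is at most
\[
K\Bigl(F(0)G(0)+\int_0^t(FG)'(u)\,du\Bigr)=KF(t)=Kf(B,s)\,.\qedhere
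\]
\end{proof}

\subsection{Counting the pivots}

Let $U_t:=\Phi(B_t,s^{(t)})+(m+1)\ln n$. The next lemma shows that $U_t$ stays small at all times, and that it controls the descent rate.

\begin{lemma}\label{lem:U}
For every $t\ge0$, the following hold.
\begin{enumerate}[(i)]
\item\label{U:i} $\Pr[U_t>R+2z]\le e^{-z}$ for all $z\ge0$.
\item\label{U:ii} $t\rho(B_t)\le U_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Part \ref{U:i}:} We apply Lemma~\ref{lem:density} and \eqref{eq:energy}, and for each basis $B$ we change variables from $\pi$ to $s_B$:
\[
\E\bigl[e^{\Phi(B_t,s^{(t)})/2}\bigr]\le K\sum_{B\in\BB}\int_{S_t}|\det A_B|\,e^{-\|s_B\|_1/2}\,ds=K\,|\BB|\,4^m\le K(4n)^m\,.
\]
Using $m\le n$ and $(m+1)/2\le m$, we get $\E[e^{U_t/2}]\le e^e(16\kappa n^4)^m\le e^{R/2}$. Markov's inequality gives the claim.

{\bf Part \ref{U:ii}:} Write $B=B_t$ and $s=s^{(t)}$. Let $g$ attain $\rho(B)$, with $\|g\|_\infty=1$. As $s\in S_t$ and $g\in W$, we have $\pr{s}{g}=(\ln n)\pr{\1}{g}+t\pr{c}{g}$. The vector $g$ has at most $m+1$ nonzero entries and is nonnegative outside $B$. Therefore
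\[
t\rho(B)=(\ln n)\pr{\1}{g}-\pr{s}{g}\le(m+1)\ln n+\sum_{i\in B}|s_i|+\sum_{j\notin B}s_j^-\le U_t\,,
\]
where the last step is \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule-weighted}]
Suppose that $B=B_t$ is not optimal. By \eqref{eq:rate} and \eqref{eq:energy}, weighted length accumulates at time $t$ at the rate
\[
\sum_{j\notin B}\frac{w(s^{(t)}_j)\,(\bar c^B_j)^-}{\|g^{B,j}\|_\infty}\le\rho(B)\sum_{j\notin B}w(s^{(t)}_j)\le\rho(B)\min\{d,U_t\}\,.
\]
Fix a scale $\theta$. If $\theta<\rho(B_t)\le2\theta$, then $U_t\ge\theta t$ by Lemma~\ref{lem:U}\ref{U:ii}. By Lemma~\ref{lem:U}\ref{U:i}, each $U_t$ is stochastically dominated by $\bar U=R+2Z$, where $Z$ is exponential with mean $1$. The function $u\mapsto\min\{d,u\}\cdot\1[u\ge\theta t]$ is nondecreasing on $\R_+$. So the pivots taken at scale $\theta$ have expected total weight at most
\[
2\theta\int_0^\infty\E\bigl[\min\{d,\bar U\}\cdot\1[\bar U\ge\theta t]\bigr]\,dt=2\,\E\bigl[\bar U\min\{d,\bar U\}\bigr]\,.
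\]
Since $R\ge6$, we have $\E[\bar U]=R+2\le2R$ and $\E[\bar U^2]=(R+2)^2+4\le2R^2$. Each of the $\Lambda$ scales thus contributes at most $4R\min\{d,R\}$.
\end{proof}

For general objectives, Theorem~\ref{thm:rule} gives $\tilde O(\kappa mdr)$ pivots. Up to logarithmic factors, this is below the $\tilde O(\kappa d^4)$ non-monotone pivots of \cite{DH} whenever $m<d^2$. For $m\le d$, it is $\tilde O(\kappa m^2d)$.

\paragraph{Network flows}
Orlin's deterministic primal network simplex algorithm \cite{Orlin} uses
\[
O\bigl(|V||E|\min\{\log(|V|C),\,|E|\log|V|\}\bigr)
\]
pivots on a network $(V,E)$, possibly with capacities. Here $C\ge1$ bounds the absolute values of the costs if they are integers, and $C=\infty$ otherwise. In the uncapacitated case, Algorithm~\ref{alg} saves a factor $|E|/|V|$ up to logarithms. Indeed, the constraint matrix is TU and has $m<|V|$ independent rows, so Theorem~\ref{thm:rule} specializes as follows.

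\begin{cor}
On an uncapacitated minimum-cost flow problem with a finite optimum, Algorithm~\ref{alg} reaches an optimal basis from any feasible one after an expected
\[
O\bigl(|V|^2\log^2|E|\cdot\min\{\log(|E|C),\,|E|\}\bigr)
\]
pivots.
\end{cor}

\section{A monotone diameter conjecture}\label{sec:conj}

Our bound for a single scale is optimal in its dependence on $r$, up to logarithmic factors. However, the analysis pays for each scale separately, and there can be $d$ of them. This already happens on the $d$-cube with the objective $\sum_k4^kx_k$, where short monotone paths obviously exist. We do not know of a polyhedron on which the full price has to be paid at every scale.

\begin{conj}
The monotone diameter of $P$ is $\tilde O(\kappa r^2)$.
\end{conj}

Theorem~\ref{thm:main}\ref{main:ii} gives the conjectured path length for integer objectives whenever $\log(\bar\kappa\|c\|_1)$ is polylogarithmic in $\kappa+n$. In particular, it does so for TU matrices with polynomially bounded integer costs. For arbitrary objectives, the conjecture is not proved here, even when $\kappa=1$.

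\end{document}
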